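# How Much of a Candidate Pool Must Be Kept to Compare Future Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking benchmark often outlives the record of which candidates were available. We ask how many bits about the pool must be stored, before the models are known, for their top-$K$ comparison to remain decidable. We determine this amount, including its leading constant, over all encodings with shared randomness. Suppose the pool contains $m$ of $n$ identities, gains lie in $[0,1]$, and the evaluation is dispersed over $N$ effective queries. Assume $K=O(\log N)$, $m\ge N^7\ln n$, a density $m/n$ bounded away from one, and polynomially many models. With $H$ the binary entropy, the critical size is

$$nH(p^*m/n)-mH(p^*),\qquad p^*=\frac{4K}{4K+\ln N}.$$

Any constant factor more gives worst-case expected regret $O(e^{-cK})$. Any constant factor less leaves constant regret, even for two models that differ by one adjacent swap per query. The main step is a masking theorem: on a hard family of evaluations, an arbitrary summary is no more useful than a random subset of confirmed members with the same information cost. Under the same assumptions, we find the optimal regret exponent, down to $N^{-1/2}$, for general rank discounts.

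## 1 Introduction

Evidence about a candidate pool is usually collected before anyone knows what it will be used for. A data provider may retain a sample of records, group counts, a filter or a checksum. Later, someone proposes two rankers and asks which would have performed better. Whatever the provider discarded is then unavailable.

Anonymous (2027) study top-$K$ comparisons under a shared, partly unknown membership vector. They show that a comparison can need no new records while recovering all selections needs linearly many. They also give certificates that guide further queries once the models are fixed. Their separation concerns a particular comparison, and their evidence consists of records and counts.

We ask: *what is the least evidence, of any kind, that keeps future comparisons decidable?* A lower bound for sampling does not answer this question. An encoder sees the whole pool and can store approximate or algebraic information about many identities at once. Indeed, for dense pools the best archive is shorter than the record sample that it simulates.

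We prove three results in the regime (R) below. First, we locate the threshold for top-$K$ model choice at every pool density bounded away from one. Second, we prove the masking theorem behind it, which reduces arbitrary archives to randomly thinned counts. Third, we obtain the regret exponent for general rank discounts. All guarantees are worst case over evaluations and in expectation over the archive's randomness.

## 2 The Archiving Problem

Let $\Omega$ be a catalog of $n$ identities and $Z\subseteq\Omega$ a pool of $m$ members. An *evaluation* has finitely many queries $u$, with weights $w_u\ge0$ summing to one, eligible sets $E_u$, and gains $g_{ui}\in[0,1]$. Each of $M$ models orders each $E_u$. Every query has at least $K$ eligible members.

Let $r_{uai}$ count the members of $E_u$ that model $a$ places ahead of $i$. A *discount* is a sequence $d_r\in[0,1]$ that vanishes for $r\ge K$. Define

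$$Q_a=\sum_u w_u\sum_{i\in Z\cap E_u}g_{ui}\,d_{r_{uai}}. \tag{1}$$

Top-$K$ evaluation, which includes Recall@$K$, has $d_r=1$ for $r<K$.

**Dispersion.** All queries share one pool, so duplicating a query adds no information. Call an evaluation *$N$-dispersed* if, for every model $a$, member $i$ and depth $r\ge1$,

$$\sum_u w_u\,\mathbf 1\{i\in E_u,\ r_{uai}<r\}\le r/N. \tag{2}$$

For example, $N$ equally weighted queries with disjoint eligible sets satisfy (2). Overlap is also allowed.

**Archives.** An encoder maps $Z$ and public coins to $B$ bits. A selector receives these bits, the coins and the evaluation, and returns a model $\hat a$. The evaluation may depend on $Z$ but not on the coins. Define

$$\mathcal R(B)=\inf_{\text{encoder, selector}}\ \sup_{Z,\ N\text{-dispersed evaluation}}\ \mathbb E\big[\max_bQ_b-Q_{\hat a}\big].$$

We impose no limit on computation.

**Regime.** Throughout, $A\ge2$ is fixed, the even integer $N$ tends to infinity, and

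$$2\le M\le N^A,\quad 1\le K\le A\ln N,\quad m\ge N^7\ln n,\quad n\ge(1+1/A)m. \tag{R}$$

Write $q=1-p$ and $\beta=q/p$. A rate $p$ is *moderate* if $q$ and $p\ln N$ are bounded below by positive constants. Constants $c,C>0$ may depend on these bounds, on $A$, and on a fixed $\gamma\in(0,1)$. Statements hold for all sufficiently large $N$.

With entropy measured in bits, set

$$\Lambda(p)=nH(pm/n)-mH(p)=m\int_0^p\log_2\frac{n/m-v}{1-v}\,dv. \tag{3}$$

The function $\Lambda$ is convex and increasing, with $\Lambda(0)=0$. The whole pool costs about $\Lambda(1)$ bits. Also

$$m\log_2(n/m)\le\Lambda'(p)\le Cm\log_2(n/m), \tag{4}$$

where the upper bound requires $p$ bounded away from one.

**Theorem 1 (Critical archive size).** *Assume (R), use top-$K$ evaluation, and let $p^*=4K/(4K+\ln N)$.*

1. *If $B\ge(1+\gamma)\Lambda(p^*)$, then $\mathcal R(B)\le Ce^{-cK}$.*
2. *If $B\le(1-\gamma)\Lambda(p^*)$, then $\mathcal R(B)\ge c$. This holds even for two models that differ by one adjacent swap per query, with one relevant item per query.*

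The threshold is therefore sharp whenever $K\to\infty$. Its lower bound already applies to the adjacent swaps for which Anonymous (2027) give a closed-form regret formula. The saving over the full list requires randomness.

**Proposition 2 (Deterministic archives).** *Assume (R) and use top-$K$ evaluation. A deterministic encoder with $B\le(1-\gamma)\Lambda(1)$ has worst-case expected regret at least $1/2$ under every selector.*

## 3 Why an Archive Is Worth Only Its Confirmed Members

Let $Z_p$ contain each member independently with probability $p$. It can be conveyed without saying which other identities were inspected.

**Lemma 3 (Encoding a random subset).** *Assume (R). For moderate $p$, an archive of $(1+o(1))\Lambda(p)$ bits conveys $Z_p$, except with probability $2/N$.*

*Proof.* Publicly draw $k\sim\mathrm{Bin}(m,p)$ and a sequence of independent uniform $k$-subsets of $\Omega$. Store the index of the first one contained in $Z$. That subset has the law of $Z_p$. The index is geometric with mean

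$$\binom nk\Big/\binom mk=\prod_{i<k}\frac{n-i}{m-i}\le2^{\Lambda(k/m)}.$$

It exceeds $\lceil\ln N\cdot2^{\Lambda(k/m)}\rceil$ with probability at most $1/N$. Also $k/m\le p+m^{-1/3}$ except with probability $1/N$. Apply (4). ∎

An ordinary sample of membership records also reveals $Z_p$, at a cost of about $p\Lambda(1)$ bits. The two costs agree asymptotically when $m/n\to0$, but differ for dense pools. For $K\sim\ln N$ and $m=n/2$, we have $p^*\to0.8$. The record sample then uses 80% of the full list, while the optimal archive uses 61%.

The converse must exclude other uses of the same bits. An archive could, for instance, make every member somewhat likely instead of confirming a few. Our hard evaluations surround each relevant member with so many nonmembers that such evidence is lost.

**The planted experiment.** Reserve $n_1=4\lceil m^{2/3}\rceil$ identities. Give the other $n_0=n-n_1$ identities independent membership bits $z_j$ with mean $\delta=(m-n_1/2)/n_0$. Add reserved identities, in a fixed order, until the pool has size $m$. With probability $1-o(1)$ this is possible and uses at least $n_1/4$ of them.

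Choose a uniform set $J$ of $t=\lceil N^{3.3}/\delta\rceil$ unreserved identities. Choose a uniform sequence $v_1,\dots,v_\sigma$ of distinct members of $J$, where $\sigma=\lceil N^{1.1}\rceil$. Given $y\in\{0,\dots,N\}^\sigma$, label $J$ as follows:

- each planted member $v_i$ receives label $y_i$;
- each nonmember receives an independent uniform label in $\{0,\dots,N\}$;
- the other members receive no label.

The *view* consists of the archive and this labelling. If the pool cannot be completed, use a fixed archive string. If $J$ has too few members, use the empty labelling. Both events have probability $o(1)$.

**Theorem 4 (Masking).** *Assume (R), let $p$ be moderate, and fix a deterministic encoder with $B\le(1-\gamma)\Lambda(p)$. Uniformly in $y$ and in the encoder, the law of the view is within total variation $o(1)$ of a mixture $cP_y+(1-c)P'_y$. The component $P_y$ is produced by a procedure that chooses a random set $I$ of at most $(1-c)p\sigma$ indices, independently of $y$, and reads only $y_I$.*

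Revealing a vanishing fraction of the catalog makes the posterior on $J$ almost a product distribution. Call an identity *confirmed* if its posterior membership probability is nearly one. Confirming a fraction $\bar p$ of the members costs at least $(1-o(1))\Lambda(\bar p)$ bits. Every other planted member is indistinguishable from the surrounding nonmembers. Appendix A gives the proof.

## 4 The Threshold from a Single Transform

Lemma 3 and Theorem 4 lead to the same statistical experiment: a rank $r$ is observed through $X\sim\mathrm{Bin}(r,p)$. We analyze it with the orthonormal Laguerre functions $\ell_r(s)=e^{-s/2}L_r(s)$ on $(0,\infty)$. For a sequence $\nu$, write $\widehat\nu=\sum_r\nu_r\ell_r$.

Since $L_x(s)=\sum_j\binom xj(-s)^j/j!$ and $\mathbb E\binom Xj=p^j\binom rj$,

$$\mathbb E\,\ell_X(s/p)=e^{-\beta s/2}\ell_r(s). \tag{5}$$

Thinning thus damps frequency $s$ by $e^{-\beta s/2}$. With noise of order $N^{-1/2}$, frequencies up to $(\ln N)/\beta$ remain visible. The functions $\ell_0,\dots,\ell_{K-1}$ occupy frequencies up to $4K$. Equating these limits gives $p^*$.

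Two propositions make this argument precise. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,0]$ and one on $[1,\infty)$.

**Proposition 5 (Estimation).** *Assume (R), moderate $p$, and $B\ge(1+\gamma)\Lambda(p)$. Let $0\le S=O(\ln N)$ satisfy $\beta S\le\ln N$. Define the sequence $\epsilon$ by $\widehat\epsilon(s)=\chi(s-S)\widehat d(s)$. For every fixed $\zeta\in(0,0.1)$,*

$$\mathcal R(B)\le2\|\epsilon\|_1+N^{\zeta-1/2}\Big(\int_0^{S+1}\widehat d(s)^2e^{\beta s}ds\Big)^{1/2}+N^{-1/2}.$$

Call a smooth function $F=F_N$ *tame* if there is a constant $C_0$ such that, for every fixed $j\ge0$ and all large $N$,

$$|F^{(j)}(s)|\le N^{C_0}\exp(-s/\ln^2N)\qquad(s\ge0).$$

**Proposition 6 (Indistinguishable comparisons).** *Assume (R), moderate $p$, and $B\le(1-\gamma)\Lambda(p)$. Suppose $\widehat\nu$ is tame, $\|\nu\|_1\le1/2$, and, for some fixed $\varepsilon>0$,*

$$\int_0^\infty\widehat\nu(s)^2e^{-\beta s}ds\le N^{-1-\varepsilon}.$$

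*Let $f$ be either the sequence $d_r$ or the sequence $d_r-d_{r+1}$. If $\sqrt N|\langle\nu,f\rangle|\to\infty$, then $\mathcal R(B)\ge c|\langle\nu,f\rangle|$. The hard evaluations have one relevant item per query. For the second choice of $f$, the two models differ by one adjacent swap per query.*

Appendices B and C prove these propositions. Appendix D derives Theorem 1 and the next result from them.

## 5 Optimal Regret for General Discounts

The same transform gives the regret at every fixed retention rate. Define

$$\Delta_p^2=\int_0^\infty\frac{\widehat d(s)^2}{1+Ne^{-\beta s}}\,ds.$$

**Theorem 7 (Regret exponent).** *Assume (R) and fix $p\in(0,1)$. For every discount with $d_0=1$,*

$$\max\{\mathcal R(\Lambda(p)),N^{-1/2}\}=\Delta_p\,N^{o(1)}.$$

**Soft cutoffs need less evidence.** Fix $\theta\in(0,1)$ and take the geometric discount $d_r=\theta^r$ (Moffat & Zobel, 2008). Truncate it at $K=\lfloor A\ln N\rfloor$, with $A\ln(1/\theta)\ge1$. Up to $O(1/N)$ in $L^2$, its transform is

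$$(1-\theta)^{-1}\exp\Big(-\frac{1+\theta}{2(1-\theta)}\,s\Big).$$

Hence $\Delta_p=N^{-\alpha+o(1)}$, where

$$\alpha=\min\Big\{\frac12,\ \frac{p(1+\theta)}{2q(1-\theta)}\Big\}.$$

Rate $p=(1-\theta)/2$ already gives regret at most $N^{-1/2+o(1)}$. A deeper geometric discount therefore needs a smaller archive, whereas a deeper hard cutoff raises $p^*$.

## 6 Related Work

Anonymous (2027) supply the shared-membership evaluation model. Their work, and the label certificates of Kuboyama (2026) and Sui & Tang (2026), acquire evidence after the predictions are known. Krichene & Rendle (2020) show that sampled ranking metrics can reverse comparisons and propose corrected estimators. Our lower bound concerns all summaries of the pool.

The analysis of thinned counts builds on lossy population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017). The latter paper finds the exponent $\min\{1/2,p/(2q)\}$ for the probability of count zero and develops the duality between linear estimators and two-point lower bounds. Jana et al. (2020) use Laguerre polynomials to show that estimation becomes much harder for counts of logarithmic size. Identity (5) is the classical Laguerre multiplication formula, and related deconvolution appears in quantum tomography (Butucea et al., 2007). We use these ideas as tools and prove the estimates we need. Our contribution is the passage to arbitrary archives and the resulting exact size.

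Liberty et al. (2016) show that sampling is essentially optimal for itemset sketches, and Chen et al. (2024) give optimal space bounds for profile estimation in streams. Those results do not determine leading constants. Braverman et al. (2013) obtain exact communication constants from information cost. Lemma 3 is standard channel simulation (Bennett et al., 2002; Harsha et al., 2010). The first step of Theorem 4 is the pinning argument of Montanari (2008) and Raghavendra & Tan (2012).

## 7 Discussion and Conclusion

In regime (R), the evidence needed for unknown future comparisons has an explicit size. It is the information cost of confirming a random $4K/(4K+\ln N)$ fraction of the members, and no other encoding improves the leading term.

Several limits remain. The masking proof uses $m\ge N^7\ln n$, and we do not know whether the threshold persists when $N$ is closer to $m$. The encoder in Lemma 3 uses exponential search, although record sampling is an efficient substitute for sparse pools. Regret is measured for gains in $[0,1]$; dividing gains by $K$ divides both bounds by $K$. Finally, these are asymptotic worst-case results, and a particular benchmark may need much less evidence.

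## References

Anonymous. How much evidence is needed to trust model comparisons? Under double-blind review, 2027.

C. Bennett, P. Shor, J. Smolin, and A. Thapliyal. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. *IEEE Trans. Inf. Theory*, 2002.

M. Braverman, A. Garg, D. Pankratov, and O. Weinstein. From information to exact communication. *STOC*, 2013.

C. Butucea, M. Guţă, and L. Artiles. Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data. *Ann. Statist.*, 2007.

J. Chen, P. Indyk, and D. Woodruff. Space-optimal profile estimation in data streams with applications to symmetric functions. *ITCS*, 2024.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.

S. Jana, Y. Polyanskiy, and Y. Wu. Extrapolating the profile of a finite population. *COLT*, 2020.

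W. Krichene and S. Rendle. On sampled metrics for item recommendation. *KDD*, 2020.

T. Kuboyama. How many labels does model choice need? Certificates and budgets for selective prediction. arXiv:2609.18622, 2026.

E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. *PODS*, 2016.

A. Moffat and J. Zobel. Rank-biased precision for measurement of retrieval effectiveness. *ACM TOIS*, 2008.

A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

Y. Sui and Y. Tang. Certify the decision, not every score: Exact top-k selection from few evaluations. arXiv:2610.14996, 2026.

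G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

## A Proof of the Masking Theorem

### A.1 Pinning the posterior

The archive $W$ is a function of the independent bits $z_j$. Let $\Pi=(j_1,\dots,j_{n_0})$ be an independent uniform ordering of the unreserved identities. For $0\le k<n_0$, define

$$\mathcal X_k=(W,\Pi,z_{j_1},\dots,z_{j_k}),\qquad \iota_k=H(\delta)-H(z_{j_{k+1}}\mid\mathcal X_k).$$

The chain rule gives $\sum_k\iota_k\le B$. By symmetry, all later positions have the same conditional entropy given $\mathcal X_k$. Since conditioning reduces entropy, $\iota_k$ is nondecreasing. It lies in $[0,H(\delta)]$.

Let $\kappa=\lfloor n_0N^{-0.1}/t\rfloor$, which tends to infinity. Some $k\in\{0,t,\dots,(\kappa-1)t\}$ satisfies $\iota_{k+t}-\iota_k\le H(\delta)/\kappa$. Fix this $k$. Monotonicity gives

$$\iota_k\le\frac B{n_0-k}=(1+o(1))\frac B{n_0}. \tag{6}$$

Put $\mathcal X=\mathcal X_k$ and realize $J$ as $\{j_{k+1},\dots,j_{k+t}\}$. This is a uniform set independent of the pool, as the experiment requires. Let $\pi_j=\Pr(z_j=1\mid\mathcal X)$.

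The expected relative entropy between the conditional law of $z_J$ and the product of its marginals equals

$$\sum_{i=0}^{t-1}(\iota_{k+i}-\iota_k)\le\frac{tH(\delta)}\kappa=O\Big(\frac{N^{6.7}\ln n}m\Big)=o(1).$$

Define the *product experiment* by keeping $\mathcal X$, drawing the bits in $J$ independently with means $\pi_j$, and then planting and labelling as before. By Pinsker's inequality, it is within total variation $o(1)$ of the real experiment, uniformly in $y$.

### A.2 The cost of confirmation

Call $j\in J$ *confirmed* if $\pi_j\ge1-1/\ln N$, and *doubtful* otherwise. In the real experiment, take $j=j_{k+1}$. Let $G$ indicate that $j$ is confirmed, and set

$$G'=Gz_j,\qquad \bar p=\Pr(G=1\mid z_j=1).$$

The bit $G'$ retains a member with probability $\bar p$ and never reports a nonmember. Therefore

$$n_0\,I(z_j;G')=n_0\big[H(\bar p\delta)-\delta H(\bar p)\big]=(1+o(1))\Lambda(\bar p).$$

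The last equality follows uniformly in $\bar p$ from the integral in (3).

Since $G$ is a function of $\mathcal X$, we have $I(z_j;G)\le\iota_k$. Also $\Pr(z_j=0\mid G=1)\le1/\ln N$, so $\Pr(G=1)\le2\bar p\delta$. Thus

$$I(z_j;G')\le I(z_j;G)+H(G'\mid G)\le\iota_k+2\bar p\delta H(1/\ln N).$$

By (4), $\Lambda(\bar p)\ge c\bar pm$, so the last term can be absorbed on the left. With (6), this gives

$$\Lambda(\bar p)\le(1+o(1))B\le(1-\gamma+o(1))\Lambda(p).$$

Using (4) again, there is a constant $\gamma'>0$ with $\bar p\le(1-3\gamma')p$.

Let $I=\{i:v_i\text{ is confirmed}\}$. The expected number of confirmed members of $J$ is $t\delta\bar p$. With probability $1-o(1)$, the total number of members of $J$ is $(1+o(1))t\delta$. The expectation of $|I|$, restricted to that event, is at most $(1+o(1))\bar p\sigma$. Markov's inequality yields

$$\Pr\big(|I|\le(1-2\gamma')p\sigma\big)\ge\gamma'-o(1). \tag{7}$$

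This also holds in the product experiment, which we use from now on.

### A.3 Hiding the doubtful members

For doubtful $j$, let $o_j=\pi_j/(1-\pi_j)\le\ln N$. Let $V$ consist of the doubtful identities that are either nonmembers or planted members. Put

$$O=\sum_{j\in V}o_j,\qquad \xi=\sum_{j\text{ doubtful}}\pi_j.$$

We first show that $O$ is large on almost all of the event in (7).

Suppose $\xi\ge N^{3.25}$. Given $\mathcal X$, the sum of $o_j$ over doubtful nonmembers has mean $\xi$ and variance at most $\xi\ln N$. Hence $O\ge N^{3.25}/2$ except with probability $o(1)$.

Suppose instead that $\xi<N^{3.25}$. Except with unconditional probability $o(1)$, the set $J$ has at least $N^{3.3}/2$ members. Restricted to that event, the expected doubtful fraction of planted members is at most $2N^{-0.05}$. The event in (7) requires a doubtful fraction of at least $2\gamma'$, so this case contributes only $o(1)$ to it.

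Consequently

$$\mathcal G=\{|I|\le(1-2\gamma')p\sigma,\ O\ge N^{3.25}/2\}$$

has probability at least $\gamma'/2$.

Let $\mathcal S$ consist of $\mathcal X$, the unplanted members of $J$, the set $I$, and $(v_i)_{i\in I}$. Its law does not depend on $y$. It determines $V$, $O$, $\mathcal G$ and the number of members of $J$.

Given $\mathcal S$, the probability of a tuple $(v_i)_{i\notin I}$ of distinct elements of $V$ is proportional to $\prod_{i\notin I}o_{v_i}$. The tuple therefore consists of independent draws from $\rho_j=o_j/O$, conditioned to be distinct. On $\mathcal G$,

$$\max_j\rho_j\le\eta:=2N^{-3.25}\ln N.$$

Dropping the distinctness condition costs at most $\sigma^2\eta$ in total variation.

The labels on $V$ can now be generated by starting with uniform labels and, for each $i\notin I$, overwriting a $\rho$-random position with $y_i$. Apply one such overwrite to the uniform law. The resulting density is

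$$(N+1)\sum_j\rho_j\mathbf 1\{\text{label}(j)=y_i\},$$

whose variance under the uniform law is $N\sum_j\rho_j^2\le N\eta$. One overwrite thus moves that law by at most $\sqrt{N\eta}$. Markov kernels contract total variation, so all the overwrites move it by at most $\sigma\sqrt{N\eta}$.

Both errors tend to zero. On $\mathcal G$, we may therefore replace all labels on $V$ by uniform labels. The rest of the view is generated from $\mathcal S$, $y_I$ and independent uniform labels. Conditioning on $\mathcal G$ defines $P_y$. Taking $c=\gamma'/2$ and moving any excess mass into $P'_y$ proves Theorem 4. ∎

## B Estimation Guarantees

### B.1 Laguerre estimates

We use the following classical facts (Szegő, 1975). The $\ell_r$ form an orthonormal basis of $L^2(0,\infty)$, satisfy $|\ell_r|\le1$, and obey

$$\sum_r\ell_r(s)v^r=\frac1{1-v}\exp\Big(-\frac s2\,\frac{1+v}{1-v}\Big),\qquad \ell_r'=-\frac{\ell_r}2-\sum_{j<r}\ell_j,$$

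$$s\ell_r=(2r+1)\ell_r-(r+1)\ell_{r+1}-r\ell_{r-1}. \tag{8}$$

The operator $\mathcal LF=-(sF')'+sF/4$ satisfies $\mathcal L\ell_r=(r+\frac12)\ell_r$. It is symmetric on smooth functions with exponentially decaying derivatives, because the factor $s$ removes the boundary terms at zero.

Fix $0<\omega<1$ and apply Cauchy's estimate on $|v|=(1-\omega)/(1+\omega)$. Differentiation multiplies the $\ell^1$ norm of a coefficient sequence supported below $K$ by at most $K$. Hence every discount satisfies

$$|\widehat d^{\,(j)}(s)|\le C_\omega K^{j+1}\exp\big(2K\operatorname{artanh}\omega-\omega s/2\big). \tag{9}$$

In particular, $\widehat d$ is tame.

If $\widehat\nu$ is tame, then $\|\mathcal L^j\widehat\nu\|_2\le N^{C_0+1}$ for each fixed $j$ and large $N$. Cauchy–Schwarz, with $j$ sufficiently large, gives for every fixed $\zeta>0$

$$\sum_{r\ge N^\zeta}|\nu_r|\le N^{C_0+1}\Big(\sum_{r\ge N^\zeta}r^{-2j}\Big)^{1/2}\le N^{-2}. \tag{10}$$

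### B.2 Proof of Proposition 5

Use Lemma 3 to obtain $Z_p$. Write $(T\varphi)_r=\mathbb E\,\varphi_{\mathrm{Bin}(r,p)}$. Define $\varphi^0$ by

$$\widehat{\varphi^0}(\tau)=p\,\big(1-\chi(p\tau-S)\big)\,\widehat d(p\tau)\,e^{q\tau/2}.$$

Identity (5) and the substitution $s=p\tau$ give

$$T\varphi^0=d-\epsilon,\qquad \|\varphi^0\|_2^2\le\int_0^{S+1}\widehat d(s)^2e^{\beta s}ds.$$

The function $\widehat{\varphi^0}$ is supported on $\tau=O(\ln^2N)$, where $e^{q\tau/2}=N^{O(1)}$. It is therefore tame by (9).

Let $R=\lceil N^{\zeta/2}\rceil$ and $D=\lceil4R/p\rceil$. Let $\varphi$ be $\varphi^0$ set to zero on $[R,\infty)$. By (10), truncation changes each entry of $T\varphi^0$ by at most $N^{-2}$.

Let $X_{uai}$ count the members of $Z_p\cap E_u$ ahead of $i$. The selector maximizes

$$Q_a^{\rm est}=\frac1p\sum_uw_u\sum_{i\in Z_p\cap E_u}g_{ui}\,\varphi_{X_{uai}}.$$

Let $\widetilde Q_a$ be the same sum restricted to $r_{uai}<D$. We bound three errors.

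*Bias.* Whether $i$ is sampled is independent of $X_{uai}$. Since $D\ge K$,

$$|\mathbb E\widetilde Q_a-Q_a|\le\|\epsilon\|_1+DN^{-2}.$$

*Fluctuation.* Each query's unweighted term has magnitude at most $\|\varphi\|_1/p$. Let $h_i$ be the weight of the queries where $r_{uai}<D$. Changing whether member $i$ is sampled changes $\widetilde Q_a$ by at most $2h_i\|\varphi\|_1/p$.

Dispersion gives $h_i\le D/N$, and $\sum_ih_i\le D$. Thus $\sum_ih_i^2\le D^2/N$. By the bounded-differences inequality, except with probability $1/(2N)$, every model satisfies

$$|\widetilde Q_a-\mathbb E\widetilde Q_a|\le\frac{\|\varphi\|_1}p\,D\sqrt{\frac{2\ln(4MN)}N}.$$

*Depth.* A query contributes to $Q_a^{\rm est}-\widetilde Q_a$ only if fewer than $R$ of its first $D$ members are sampled. By Chernoff's bound, this has probability at most $e^{-R}$. By Markov's inequality, except with probability $1/(2N)$, every model satisfies

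$$|Q_a^{\rm est}-\widetilde Q_a|\le2MNe^{-R}\|\varphi\|_1/p.$$

Regret is at most twice the largest estimation error. On the exceptional events, including encoding failure, it is at most $K$. Substituting $\|\varphi\|_1\le\sqrt R\,\|\varphi^0\|_2$ and $1/p=O(\ln N)$ proves the proposition. ∎

## C Indistinguishable Comparisons

We prove Proposition 6. Write $T^*\nu=\sum_r\nu_r\mathrm{Bin}(r,p)$ for the thinning of a signed sequence.

### C.1 Two laws for the rank

By (5), $\widehat{T^*\nu}(\tau)=e^{-q\tau/2}\widehat\nu(p\tau)$. Parseval's identity gives

$$\|T^*\nu\|_2^2\le N^{-1-\varepsilon}/p.$$

Let $R=\lceil N^{\min\{\varepsilon/3,\,0.01\}}\rceil$ and $D=\lceil4R/p\rceil\le N^{0.02}$. Let $\nu''$ be $\nu$ restricted to $[0,R)$. Form $\nu'$ by adding mass $-\sum_r\nu''_r$ at $R$. Then

$$\sum_r\nu'_r=0,\qquad\|\nu'\|_1\le1,\qquad\langle\nu',f\rangle=\langle\nu,f\rangle.$$

Thinning preserves total mass, so $|\sum_r\nu''_r|\le\sqrt R\,\|T^*\nu''\|_2$. With (10),

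$$NR\,\|T^*\nu'\|_2^2\le4NR^2\big(\|T^*\nu\|_2+N^{-2}\big)^2=o(1). \tag{11}$$

Let $U$ be uniform on $\{0,\dots,D\}$. Define $\mu_+$ and $\mu_-$ by adding the positive and negative parts of $\nu'$, respectively, to $U/2$. Put the remaining mass, which is the same for both, at zero. These are probability laws with $\mu_+-\mu_-=\nu'$.

For $x\le R$,

$$(T^*U)_x=\frac{\Pr(\mathrm{Bin}(D+1,p)\ge x+1)}{p(D+1)}\ge\frac1{12R}.$$

The sequence $T^*\nu'$ is supported on $[0,R]$. Hence the chi-square divergence between $T^*\mu_+$ and $T^*\mu_-$, in either direction, is at most $24R\|T^*\nu'\|_2^2$. By (11), this is $o(1/N)$.

### C.2 The evaluation

Let $\vartheta$ be a uniform sign. Put $\lambda_u=1$ for $u\le N/2$ and $\lambda_u=-1$ for the other $N/2$ queries. Given $\vartheta$, draw $r_u\sim\mu_{\vartheta\lambda_u}$ independently.

Let $y$ be a uniformly shuffled string with $r_u$ copies of each label $u\ge1$ and $\sigma-\sum_ur_u\ge\sigma/2$ zeros. Run the planted experiment with this $y$, which is drawn independently of the pool.

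Query $u$ has weight $1/N$. Its eligible set contains the identities labelled $u$ and $K+1$ private anchors, taken from the first $n_1/4$ reserved identities. One anchor has gain one. All other gains are zero.

Both models list the labelled identities first, in identity order. One model then lists the relevant anchor, followed by the others. The other model delays the relevant anchor by $K$ places if $f_r=d_r$, and by one place if $f_r=d_r-d_{r+1}$. The models exchange roles when $\lambda_u=-1$. Any further models are copies of these two.

The evaluation is determined by the labelling. Except with probability $o(1)$, every query has at least $K$ eligible members. Each member is eligible for at most one query, so (2) holds. Moreover,

$$Q_1-Q_2=\frac1N\sum_u\lambda_uf_{r_u}.$$

Given $\vartheta$, this sum has mean $\vartheta\langle\nu,f\rangle/2$ and variance at most $1/N$. With probability $1-o(1)$, the sign $\vartheta$ determines the winner and the gap is at least $|\langle\nu,f\rangle|/4$.

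### C.3 No selector identifies the winner

The instance distribution does not depend on the scheme, so we may fix its coins. Apply Theorem 4.

Because $y$ is shuffled, reading $y_I$ is equivalent to reading its first $|I|$ entries. Retain each entry of $y$ independently with probability $p$, and let $X_0,\dots,X_N$ be the retained label counts. With probability $1-o(1)$, at least $(1-c)p\sigma$ entries are retained. Shuffling them then simulates $y_I$. It suffices to show that these counts do not distinguish the two values of $\vartheta$.

Given the ranks, the counts are independent and $X_0\sim\mathrm{Bin}(\sigma-\sum_ur_u,p)$. The mean of $\sum_ur_u$ is the same for both signs, and its standard deviation is at most $D\sqrt N$. Changing the number of trials of this binomial by one costs $O((\sigma pq)^{-1/2})$ in total variation.

We can therefore replace $X_0$ by an independent binomial whose law does not depend on $\vartheta$, at cost

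$$O\Big(\frac{D\sqrt N}{\sqrt{\sigma pq}}\Big)=o(1).$$

Given $\vartheta$, the other counts are independent with laws $T^*\mu_{\vartheta\lambda_u}$. Their joint chi-square divergence is $(1+o(1/N))^N-1=o(1)$.

Thus, under the component $P_y$, any selector picks the losing model with probability at least $1/2-o(1)$. This component has constant weight, and all other exceptional probabilities are $o(1)$. The expected regret is at least $c|\langle\nu,f\rangle|$. ∎

## D Proofs of the Main Bounds

### D.1 Theorem 1, upper bound

By (4), choose a constant $\varepsilon\in(0,1)$ such that $p=(1+\varepsilon)p^*$ is moderate and $B\ge(1+\gamma/2)\Lambda(p)$. Then

$$\beta\le\frac{\ln N}{4K(1+\varepsilon)}.$$

If $K<1/\varepsilon$, the trivial regret bound $K$ suffices. Otherwise take $S=4K(1+\varepsilon/2)$, so that $\beta(S+1)\le(1-\varepsilon/8)\ln N$.

Since $\|\widehat d\|_2^2=K$, the second term of Proposition 5 is at most $\sqrt K\,N^{\zeta-\varepsilon/16}$. Choose $\zeta=\varepsilon/32$.

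For the first term, Cauchy–Schwarz and (9) give

$$\|\epsilon\|_1\le C\|\mathcal L\widehat\epsilon\|_2\le C_\omega K^C\exp\Big(-2K\big[(1+\varepsilon/2)\omega-\operatorname{artanh}\omega\big]\Big).$$

The bracket is positive for a sufficiently small constant $\omega$. As $K\le A\ln N$, all three terms are at most $Ce^{-cK}$. ∎

### D.2 Theorem 1, lower bound

By (4), choose a constant $\varepsilon\in(0,1/2)$ such that $p=(1-\varepsilon)p^*$ satisfies $B\le(1-\gamma/2)\Lambda(p)$. Then

$$\beta\ge\frac{\ln N}{4K(1-\varepsilon)}.$$

Let $k=K-1$. Take a fixed smooth $\psi_0$ with values in $[0,1]$ that vanishes below $4(1-\varepsilon/2)$ and equals one above $4(1-\varepsilon/4)$. Put $\psi(s)=\psi_0(s/K)$ and define $\widehat\nu=\psi\ell_k$. This function is tame by (9). We check three properties.

*It is nearly invisible.* Its support and $\|\ell_k\|_2=1$ give

$$\int\widehat\nu^{\,2}e^{-\beta s}ds\le e^{-4K\beta(1-\varepsilon/2)}\le N^{-1-\varepsilon/2}.$$

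*It has bounded mass.* Direct differentiation gives

$$(\mathcal L-k-\tfrac12)\widehat\nu=-2s\psi'\ell_k'-(s\psi')'\ell_k.$$

Both $\psi'$ and $(s\psi')'$ are $O(1/K)$ and are supported on $s\le4K$. Also

$$\int s(\ell_k')^2ds\le\langle\mathcal L\ell_k,\ell_k\rangle\le K.$$

Hence $\sum_r(r-k)^2\nu_r^2\le C$. Since $|\nu_k|\le1$, Cauchy–Schwarz gives $\|\nu\|_1\le C$.

*It has constant mass at the cutoff.* We have $\nu_k=\int\psi\ell_k^2\,ds$. By (8), the $j$th moment of $s/K$ under the density $\ell_k^2$ tends to $\binom{2j}j$ as $K\to\infty$. These are the moments of the arcsine law on $[0,4]$, which is determined by its moments. Therefore $\nu_k$ tends to a positive limit. It is also positive for each fixed $K$, so $\nu_k\ge c$ for all $K$.

Rescale $\nu$ by a constant so that $\|\nu\|_1\le1/2$. Apply Proposition 6 with $f_r=d_r-d_{r+1}=\mathbf 1\{r=k\}$. ∎

### D.3 Theorem 7

Since $d_0=1$, we have $\Delta_p\ge(1+N)^{-1/2}$. Replacing $\beta$ by $(1+\varepsilon)\beta$ increases $\Delta_p^2$ by a factor between $1$ and $2N^\varepsilon$. To see this, split the integral at $\beta s=\ln N$.

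It therefore suffices to prove the upper bound with $\Delta_{p_0}$ and the lower bound with $\Delta_{p_1}$, for arbitrary fixed $0<p_0<p<p_1<1$. Convexity of $\Lambda$ supplies the slack required by Propositions 5 and 6.

*Upper bound.* Work at rate $p_0$ and take $S=(\ln N)/\beta$. Then

$$\|\epsilon\|_2^2\le2\Delta_{p_0}^2,\qquad \frac1N\int_0^{S+1}\widehat d^{\,2}e^{\beta s}ds\le(1+e^\beta)\Delta_{p_0}^2.$$

The function $\widehat\epsilon$ is tame, so (10) gives $\|\epsilon\|_1\le N^\zeta\|\epsilon\|_2+N^{-2}$. Proposition 5 yields regret $O(N^\zeta\Delta_{p_0})$ for every small fixed $\zeta>0$.

*Lower bound.* Work at rate $p_1$ and write $\Delta=\Delta_{p_1}$. Fix $\varepsilon>0$ and define

$$\psi(s)=\frac1{1+Ne^{-\beta s}},\qquad\widehat\nu=\frac{N^{-\varepsilon}\psi\,\widehat d}\Delta.$$

This function is tame and $\|\nu\|_2\le N^{-\varepsilon}$. By (10), $\|\nu\|_1=o(1)$. Since $Ne^{-\beta s}\psi=1-\psi$,

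$$\int\widehat\nu^{\,2}e^{-\beta s}ds\le N^{-1-2\varepsilon},\qquad\langle\nu,d\rangle=N^{-\varepsilon}\Delta.$$

If $\Delta\ge N^{-1/2+2\varepsilon}$, Proposition 6 gives regret at least $cN^{-\varepsilon}\Delta$. Otherwise $N^{-1/2}\ge N^{-2\varepsilon}\Delta$. Letting $\varepsilon$ be arbitrarily small completes the proof. ∎

### D.4 Proposition 2

Fix $KN$ anchors. The number of pools containing them is at least

$$2^{\Lambda(1)-O(KN\log n)}=2^{(1-o(1))\Lambda(1)}.$$

At most $n^{2N}=2^{o(\Lambda(1))}$ pools have fewer than $N$ members outside a given pool. Hence two pools $Z,Z'$ containing the anchors share an archive and satisfy $|Z\setminus Z'|\ge N$.

Choose distinct $i_u\in Z\setminus Z'$ and distinct $i'_u\in Z'\setminus Z$ for $u=1,\dots,N$. Give query $u$ weight $1/N$, these two identities with gain one, and $K$ private anchors with gain zero.

Model 1 lists $K-1$ anchors, then $i_u$, the last anchor, and $i'_u$. Model 2 exchanges $i_u$ and $i'_u$. The evaluation is $N$-dispersed for both pools. The two scores are $(1,0)$ under $Z$ and $(0,1)$ under $Z'$. The selector receives the same input in both cases, so its expected regret is at least $1/2$ in one of them. ∎
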